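# Integral Representation of Convex Functionals for Local Topologies on a Space of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchitté and Valadier computed the weak\* lower semicontinuous hull of a convex integral functional on the space of bounded measures. We extend their formula to every locally convex topology, on a space of measures containing $L^1$, which has three properties: it lies between the topology of test functions and the norm topology; multiplication by cut-off functions is continuous; and countably many bounded convex weakly compact sets span a norm dense subspace. Neither of the last two can be omitted. The functional must have a continuous affine minorant and be finite somewhere, but no growth condition and no continuity in $x$ are required. For normed topologies, Γ-limits of nonnegative convex integrands vanishing at the origin have the same form, with a new reference measure. The results apply to linear differential constraints of any order with smooth coefficients, imposed up to an error which is small in total variation.

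## INTRODUCTION

Let $f$ be a convex normal integrand and $I_f(v)=\int_\Omega f(x,v(x))\,d\mu$. Extend $I_f$ by $+\infty$ from $L^1$ to the space $\mathcal M^b$ of bounded vector measures. Bouchitté and Valadier [6, Theorem 4′] proved, under mild properness hypotheses, that the $\sigma(\mathcal M^b,\mathcal C_0)$ lower semicontinuous (l.s.c.) hull of this extension is

$$\bar F(\lambda)=\int_\Omega g\Big(\cdot,\frac{d\lambda_a}{d\mu}\Big)\,d\mu+\int_\Omega h\Big(\cdot,\frac{d\lambda_s}{d|\lambda_s|}\Big)\,d|\lambda_s| .\tag{1}$$

Here $\lambda_a+\lambda_s$ is the Lebesgue decomposition of $\lambda$, the function $h(x,\cdot)$ is sublinear, and $g$ is the closed infimal convolution of $f$ and $h$. Both of the problems which motivated [6] call for topologies finer than the weak\* one.

FIRST PROBLEM. In plasticity $\lambda$ is a strain $\mathcal Bu$, where $\mathcal B$ is a differential operator, and the fields approximating it have to be close to strains. The dual variables are then stresses with an integrable divergence. They are discontinuous and defined only almost everywhere, so they cannot be integrated against $\lambda_s$ as they stand.

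SECOND PROBLEM. In semilinear equations with measure data, the approximation takes place in a negative Sobolev space. The dual variables are again discontinuous, but potential theory provides quasi-continuous representatives for them.

We ask for which topologies (1) remains true. The difficulty is that a continuous linear form is no longer given as a function on $\Omega$.

The duality with continuous functions is also studied by Ambrosio and Buttazzo [1] and Perkkiö [14], and the corresponding Γ-limits by Bouchitté [4] and Buttazzo and Freddi [7]. Bouchitté treated the first order Sobolev duality by means of quasi-continuous representatives (see [6, Introduction and 2.1]). For the first problem, the closest result is that of Bouchitté and Dal Maso [5]. They represent convex local functionals with linear growth on scalar $BV$, without continuity in $x$. In that setting the pairing of Anzellotti [2] can be computed through the coarea formula [9]. The results of Caroccia, Focardi and Van Goethem [8] on $BD$, and those of Arroyo-Rabasa, De Philippis and Rindler [3] for constant rank constraints, allow nonconvex integrands. They assume linear growth and continuity in $x$.

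Our main result, Theorem 3, proves (1) for all topologies satisfying the conditions (T1)–(T3) of Section 1. It needs no growth condition and no differential structure, and it contains the theorem of [6] under the same hypotheses on $\Omega$, $\mu$ and $f$. Two limitations should be kept in mind. The topology has to be coarser than that of total variation; so we make no claim about exact differential constraints when $f$ is not Lipschitz in $z$. Also, $h$ is only Borel, and it is described by duality rather than by a cell formula.

The main step is Theorem 1: every continuous linear form is integration against one Borel function, the same for all measures of the space. Its proof combines a martingale argument with the minimax theorem. The use of minimax to handle a compact convex family of measures at once goes back to Rainwater [15]. Related questions on orthogonal families of measures are studied by Mokobodzki (see [17]) and by Mauldin, Preiss and von Weizsäcker [12]. Once Theorem 1 is available, we glue by partitions of unity as in [6].

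Section 2 contains these two steps and Section 3 the main theorem. Section 4 deals with Γ-limits and with differential operators. Section 5 gives an example and two counterexamples.

## 1. NOTATIONS

As in [6], $\Omega$ is a locally compact, metrizable, $\sigma$-compact space with a positive Radon measure $\mu$. We write $\mathcal M^b$ for the bounded $\mathbb R^d$-valued measures, and $L^1$ for $[L^1(\mu)]^d$ regarded as a subspace of $\mathcal M^b$. Unless otherwise stated, "norm" means $\|\lambda\|=|\lambda|(\Omega)$. We put $\nu_\lambda=d\lambda/d|\lambda|$.

The algebra $\mathcal R$ of cut-off functions is either $\mathcal C_c(\Omega)$ or, when $\Omega$ is open in $\mathbb R^N$, $\mathcal D(\Omega)$.

Let $\mathcal X$ be a vector space with $L^1\subset\mathcal X\subset\mathcal M^b$. Let $\tau$ be a locally convex topology on $\mathcal X$, with dual $\mathcal Y$. The word "weakly", applied to subsets of $\mathcal X$, refers to $\sigma(\mathcal X,\mathcal Y)$. The conditions on $\tau$ are the following.

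**(T1)** $\tau$ is finer than $\sigma(\mathcal X,[\mathcal R]^d)$ and coarser than the norm topology.

**(T2)** For each $\alpha\in\mathcal R$, the map $\lambda\mapsto\alpha\lambda$ sends $\mathcal X$ continuously into itself.

**(T3)** There are countably many convex, norm bounded, weakly compact subsets of $\mathcal X$ whose union spans a norm dense subspace of $\mathcal X$.

By (T1), each $y\in\mathcal Y$ has a finite dual norm $\|y\|$. By (T2), the formula $\langle\alpha y,\lambda\rangle=\langle y,\alpha\lambda\rangle$ defines $\alpha y\in\mathcal Y$ for $\alpha\in\mathbb R+\mathcal R$.

A convex normal integrand is a Borel function $f:\Omega\times\mathbb R^d\to\,]-\infty,\infty]$ such that $f(x,\cdot)$ is convex and l.s.c. Polars are denoted by a star, infimal convolution by $\square$, and indicator functions by $\delta(\cdot\,|\,C)$. An integral equals $+\infty$ when the positive part of the integrand is not integrable. The right-hand side of (1), with a measure $m$ in place of $\mu$, is denoted by $J^m_{g,h}(\lambda)$.

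We use two classical results.

*Minimax theorem* [11]. Let $D$ be convex and $K$ compact convex. Let $\Phi:D\times K\to\mathbb R$ be convex in the first variable, and affine and continuous in the second. Then $\inf_D\max_K\Phi=\max_K\inf_D\Phi$.

*Rockafellar's theorem* [16, Theorem 3C]. If $f$ is a convex normal integrand and $I_f(u_0)<\infty$ for some $u_0\in L^1$, then the polar of $I_f$ on $[L^\infty(\mu)]^d$ is $I_{f^*}$.

## 2. PRELIMINARY RESULTS

Conditions (T1)–(T3) are assumed throughout this section.

**2.1.** We first normalize the sets in (T3). Denote them by $K'_j$, and choose $\chi_l\in\mathcal R$ with $0\le\chi_l\uparrow1$. Put

$$K_n=n\cdot\operatorname{co}\bigcup_{j,l\le n}(\pm\chi_lK'_j).$$

By (T2), these sets are convex, symmetric, bounded and weakly compact. They increase, and their union is norm dense in $\mathcal X$. All measures in $K_n$ are carried by one compact set $S_n$. By (T1) and compactness, the weak topology of $K_n$ coincides with its weak\* topology. In particular it is metrizable.

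**2.2.** A *representative* of $y\in\mathcal Y$ is a bounded Borel map $\tilde y:\Omega\to\mathbb R^d$ such that

$$\langle y,\lambda\rangle=\int_\Omega\tilde y\cdot d\lambda\qquad\text{for all }\lambda\in\mathcal X .$$

In that case $\alpha\tilde y$ represents $\alpha y$. Testing with $\alpha\in\mathcal R$ shows that, for $\lambda\in\mathcal X$, the function $\tilde y\cdot\nu_\lambda$ is determined by $y$ and bounded by $\|y\|$, $|\lambda|$-a.e. Since $L^1\subset\mathcal X$, the map $\tilde y$ itself is determined $\mu$-a.e.

**THEOREM 1.** *Every $y\in\mathcal Y$ has a representative with $|\tilde y|\le\|y\|$ everywhere.*

*Proof.* We may suppose $\|y\|=1$.

(1) *Approximation by continuous functions.* Apply the minimax theorem to $\langle y,\lambda\rangle-\int\psi\cdot d\lambda$, with $\psi$ in the unit ball of $[\mathcal C_0]^d$ and $\lambda\in K_n$. The infimum in $\psi$ is $\langle y,\lambda\rangle-\|\lambda\|\le0$. As $K_n$ is symmetric, we obtain $\psi_n\in[\mathcal C_0]^d$ with $|\psi_n|\le1$ and

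$$\Big|\langle y,\lambda\rangle-\int\psi_n\cdot d\lambda\Big|\le\frac1n\qquad(\lambda\in K_n).$$

By density, $\int\psi_n\cdot d\lambda\to\langle y,\lambda\rangle$ for every $\lambda\in\mathcal X$.

Apply this to $\alpha\lambda$ with $\alpha\in\mathcal R$. Since $\mathcal R$ is dense in $L^1(|\lambda|)$, the sequence $\psi_n\cdot\nu_\lambda$ converges weakly\* in $L^\infty(|\lambda|)$. Its limit $\theta_\lambda$ satisfies $|\theta_\lambda|\le1$ and

$$\int\alpha\,\theta_\lambda\,d|\lambda|=\langle y,\alpha\lambda\rangle\qquad(\alpha\in\mathbb R+\mathcal R).\tag{2}$$

Consider the $\mathbb R^{d+1}$-valued measure $\Lambda_\lambda=(\lambda,\theta_\lambda|\lambda|)$. It satisfies $|\lambda|\le|\Lambda_\lambda|\le2|\lambda|$, and its polar is a positive multiple of $(\nu_\lambda,\theta_\lambda)$. By (2) and (T2), the map $\lambda\mapsto\Lambda_\lambda$ is weak\* continuous from $K_n$ into the measures on $S_n$.

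(2) *Countably many compact families of positive measures.* For $z\in\mathbb Q^d$ and $a\in\mathbb Q$, consider the closed cone

$$C_{z,a}=\big\{(\xi,t)\in\mathbb R^d\times\mathbb R\;:\;t+\big|\,|\xi|z-\xi\,\big|\le a|\xi|\big\}.$$

Apply Lemma A1 of the Appendix to each $K_n$ and each $C_{z,a}$. Enumerate all the resulting compact sets of positive measures as $(M_i)_{i\ge1}$, and let $(z_i,a_i)$ be the pair from which $M_i$ arose.

If $m\in M_i$, then Lemma A1(a) gives $\lambda\in\mathcal X$ with $m\le2|\lambda|$ and $\theta_\lambda+|z_i-\nu_\lambda|\le a_i$ $m$-a.e. Moreover $\psi_n\cdot z_i\le\psi_n\cdot\nu_\lambda+|z_i-\nu_\lambda|$. Therefore

$$\limsup_{n\to\infty}\int_B(\psi_n\cdot z_i-a_i)\,dm\le0\qquad\text{for every Borel set }B.\tag{3}$$

The weak\* closed convex hull $\bar M_i$ of $M_i$ is compact. Each of its elements is the barycenter $\int m\,P(dm)$ of a probability $P$ on $M_i$, and this formula holds on bounded Borel functions. The integrals in (3) are uniformly bounded on $M_i$. By Fatou's lemma, (3) thus holds for every $m\in\bar M_i$.

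(3) *One sequence for all the families.* Fix $n$. For $\varphi\in D_n=\operatorname{co}\{\psi_l:l\ge n\}$ and $\mathbf m=(m_1,\dots,m_n)\in\bar M_1\times\dots\times\bar M_n$, put

$$\Phi(\varphi,\mathbf m)=\sum_{i=1}^n\int(\varphi\cdot z_i-a_i)^+\,dm_i .$$

This is convex in $\varphi$, and affine and continuous in $\mathbf m$.

For fixed $\mathbf m$, a subsequence of $(\psi_l)$ converges weakly in $[L^2(m_1+\dots+m_n)]^d$ to some $\psi$. By (3), $\psi\cdot z_i\le a_i$ $m_i$-a.e. for each $i\le n$. Mazur's lemma then gives $\inf_{D_n}\Phi(\cdot,\mathbf m)=0$.

By the minimax theorem, there is $\varphi_n\in D_n$ with $\Phi(\varphi_n,\mathbf m)\le2^{-n}$ for all $\mathbf m$. Hence, for every $i$ and every $m\in M_i$, the series $\sum_n(\varphi_n\cdot z_i-a_i)^+$ is $m$-integrable. It follows that

$$\limsup_{n\to\infty}\varphi_n\cdot z_i\le a_i\qquad m\text{-a.e.}\tag{4}$$

(4) *Conclusion.* Put $q(x,z)=\limsup_n\varphi_n(x)\cdot z$. This function is Borel in $x$, and sublinear and 1-Lipschitz in $z$. So $q(x,\cdot)$ is the support function of a nonempty compact convex subset of the unit ball, which depends on $x$ in a Borel way. Let $\tilde y(x)$ be its point of least norm. Then $\tilde y$ is Borel, $|\tilde y|\le1$, and $\tilde y(x)\cdot z\le q(x,z)$ for all $x$ and $z$.

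Let $\lambda\in\bigcup_nK_n$. By (4) and Lemma A1(b), for $|\lambda|$-a.e. $x$ and all rational $z,a$,

$$\theta_\lambda(x)+|z-\nu_\lambda(x)|<a\quad\Longrightarrow\quad q(x,z)\le a .$$

Letting $(z,a)$ tend to $(\nu_\lambda(x),\theta_\lambda(x))$ gives $\tilde y\cdot\nu_\lambda\le\theta_\lambda$ $|\lambda|$-a.e. By (2), $\int\tilde y\cdot d\lambda\le\langle y,\lambda\rangle$. The same holds for $-\lambda$, so there is equality. Both sides are norm continuous, so equality holds on all of $\mathcal X$. ∎

**2.3.** The next definition adapts that of [6, 2.1]. Let $\mathcal P$ be a set of pairs $(y,\beta)$, where $y\in\mathcal Y$ and $\beta$ is a bounded real measure. We call $\mathcal P$ *PCU-stable* if

$$\Big(\sum_{i=0}^n\alpha_iy_i,\ \sum_{i=0}^n\alpha_i\beta_i\Big)\in\mathcal P$$

whenever $(y_i,\beta_i)\in\mathcal P$ and $(\alpha_0,\dots,\alpha_n)$ is a partition of unity with $\alpha_1,\dots,\alpha_n\in\mathcal R$.

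**THEOREM 2.** *Let $\mathcal P$ be nonempty and PCU-stable. There is a sequence $(y_n,\beta_n)_{n\ge0}$ in $\mathcal P$ with the following property. Choose representatives $\tilde y_n$, a positive Radon measure $m$, and finite Borel functions $b_n$ with $\beta_n=b_nm$. Put*

$$g(x,z)=\sup_n\,[\tilde y_n(x)\cdot z-b_n(x)],\qquad h(x,z)=\sup_n\,\tilde y_n(x)\cdot z .$$

*Then, for every $\lambda\in\mathcal X$,*

$$\sup_{(y,\beta)\in\mathcal P}\,[\langle y,\lambda\rangle-\beta(\Omega)]=J^m_{g,h}(\lambda),\tag{5}$$

*and $\tilde y\cdot\nu_\lambda\le h(\cdot,\nu_\lambda)$ $|\lambda|$-a.e. for each $(y,\beta)\in\mathcal P$. The conclusions persist if countably many elements of $\mathcal P$ are added to the sequence.*

*Proof.* (1) Map $\mathcal P$ into the separable metrizable space $\mathbb R\times\prod_n\mathcal C(K_n)$ by

$$(y,\beta)\mapsto\big(\beta(\Omega),(y|_{K_n})_n\big).$$

For each integer $r$, choose a countable subset of $\{(y,\beta)\in\mathcal P:\|y\|\le r\}$ whose image is dense in the image of this set. Let $(y_n,\beta_n)$ be any sequence in $\mathcal P$ containing all these subsets.

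Given $(y,\beta)\in\mathcal P$, there are indices $n_k$ such that $(y_{n_k})$ is norm bounded, $\beta_{n_k}(\Omega)\to\beta(\Omega)$, and $y_{n_k}\to y$ on $\bigcup K_n$. By density, $y_{n_k}\to y$ on all of $\mathcal X$. So the supremum in (5) can be taken over the sequence.

Testing with $\alpha\lambda$, $\alpha\in\mathcal R$, shows also that $\tilde y_{n_k}\cdot\nu_\lambda\to\tilde y\cdot\nu_\lambda$ weakly\* in $L^\infty(|\lambda|)$. Hence $\tilde y\cdot\nu_\lambda\le h(\cdot,\nu_\lambda)$ $|\lambda|$-a.e.

(2) Fix $\lambda\in\mathcal X$ and decompose it with respect to $m$. Put $\varrho=m+|\lambda_s|$, and write the bounded real measure $\rho_n=\tilde y_n\cdot\lambda-\beta_n$ as $r_n\varrho$. Splitting $\Omega$ into disjoint carriers of $m$ and $|\lambda_s|$, we find

$$J^m_{g,h}(\lambda)=\int\sup_nr_n\,d\varrho\ \ge\ \sup_n\rho_n(\Omega).$$

This proves the inequality $\le$ in (5).

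For the converse, by monotone convergence it suffices to bound

$$\int\max_{i\le n}r_i\,d\varrho=\sum_{i=0}^n\rho_i(B_i),$$

where $(B_i)$ is a suitable Borel partition of $\Omega$. Given $\varepsilon>0$, choose compact sets $C_i\subset B_i$ whose union has a complement of $\big(\sum_{i\le n}|\rho_i|\big)$-measure less than $\varepsilon$. Choose $\alpha_1,\dots,\alpha_n\in\mathcal R$ with values in $[0,1]$ and disjoint supports not meeting $C_0$, such that $\alpha_i=1$ on $C_i$. Put $\alpha_0=1-\sum_{i\ge1}\alpha_i$. Then

$$\sum_i\rho_i(B_i)-\varepsilon\le\sum_i\int\alpha_i\,d\rho_i=\Big\langle\sum_i\alpha_iy_i,\lambda\Big\rangle-\Big(\sum_i\alpha_i\beta_i\Big)(\Omega).$$

By PCU-stability, the last expression is at most the supremum in (5). ∎

## 3. DESCRIPTION OF $\bar F$

Let $f$ be a convex normal integrand. We make the following hypotheses.

**(H1)** There are $y_0\in\mathcal Y$ and $a\in L^1(\mu)$ such that $f(x,z)\ge\tilde y_0(x)\cdot z-a(x)$ for $\mu$-a.e. $x$ and all $z$.

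**(H2)** There is $u_0\in L^1$ with $I_f(u_0)<\infty$.

For instance, (H1) holds if $f\ge0$. Define $F$ on $\mathcal X$ by $F=I_f$ on $L^1$ and $F=+\infty$ elsewhere. Let $\bar F$ be its $\tau$-l.s.c. hull, and put

$$\mathcal H=\{y\in\mathcal Y:I_{f^*}(\tilde y)<\infty\}.$$

**THEOREM 3.** *Assume* (T1)–(T3), (H1) *and* (H2). *There are a sequence $(y_n)$ in $\mathcal H$ and representatives $\tilde y_n$ such that the integrands*

$$h(x,z)=\sup_n\,\tilde y_n(x)\cdot z,\qquad g(x,\cdot)=[f(x,\cdot)\,\square\,h(x,\cdot)]^{**}$$

*satisfy, for every $\lambda\in\mathcal X$,*

$$\bar F(\lambda)=\int_\Omega g\Big(\cdot,\frac{d\lambda_a}{d\mu}\Big)\,d\mu+\int_\Omega h\Big(\cdot,\frac{d\lambda_s}{d|\lambda_s|}\Big)\,d|\lambda_s| .$$

*Moreover, for every $\lambda\in\mathcal X$, the function $h(\cdot,\nu_\lambda)$ is the $|\lambda|$-essential supremum of the functions $\tilde y\cdot\nu_\lambda$, $y\in\mathcal H$.*

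*Remarks.* (1) Take $\mathcal X=\mathcal M^b$ and $\tau=\sigma(\mathcal M^b,\mathcal C_0)$. Condition (T3) holds with the unit ball, and $\tilde y=y$. The last assertion, applied to $\lambda=z\delta_x$, gives

$$h(x,z)=\sup\{\varphi(x)\cdot z:\varphi\in[\mathcal C_0]^d\cap\operatorname{dom}I_{f^*}\}.$$

This is Theorem 4′ of [6].

(2) Theorem 4 of [6], on unbounded measures, follows from the case $\tau=\sigma(\mathcal M^b,\mathcal C_c)$. Given $\lambda$, choose a positive continuous $w$ such that $w\lambda$ is bounded and $wu_0$ is integrable, and apply Theorem 3 to $w\lambda$ and $f(x,z/w(x))$.

*Proof of Theorem 3.* By Theorem 1 and Rockafellar's theorem, $F^*(y)=I_{f^*}(\tilde y)$ for $y\in\mathcal Y$. The functional $F$ is convex and, by (H1), has a continuous affine minorant. So $\bar F=F^{**}$.

If $y\in\mathcal H$, then $f^*(\cdot,\tilde y)$ is integrable, because $f^*(\cdot,\tilde y)\ge\tilde y\cdot u_0-f(\cdot,u_0)$. Hence $\bar F$ is the left-hand side of (5) for the set

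$$\mathcal P=\{(y,b\mu):y\in\mathcal Y,\ b\in L^1(\mu),\ b\ge f^*(\cdot,\tilde y)\ \mu\text{-a.e.}\}.$$

This set is nonempty by (H1), and PCU-stable by the convexity of $f^*(x,\cdot)$.

Apply Theorem 2 with $m=\mu$. Add to the sequence all pairs $(y,f^*(\cdot,\tilde y)\mu)$ in which $y$ is a rational convex combination of the $y_n$ and $\tilde y$ is the same combination of the $\tilde y_n$. This does not change $h$. We obtain $\bar F=J^\mu_{g_0,h}$, together with the assertion on the essential supremum. For $\mu$-a.e. $x$,

$$g_0(x,z)=\sup_{p\in D(x)}[p\cdot z-f^*(x,p)],$$

where $D(x)$ is the set of rational convex combinations of the points $\tilde y_n(x)$, and $D(x)\subset\operatorname{dom}f^*(x,\cdot)$.

It remains to identify $g_0$, and here we argue as in [6, Lemma A1]. The closure $\Gamma(x)$ of $D(x)$ is convex, and its support function is $h(x,\cdot)$. The relative interior of $\Gamma(x)$ lies in $\operatorname{co}D(x)$. So $f^*(x,\cdot)$ is finite, and hence continuous, on this relative interior, in which the points of $D(x)$ are dense. By convexity along segments, the supremum of $p\cdot z-f^*(x,p)$ over the relative interior equals its supremum over $\Gamma(x)$. Thus

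$$g_0(x,\cdot)=[f^*(x,\cdot)+\delta(\cdot\,|\,\Gamma(x))]^*=[f^*(x,\cdot)+h^*(x,\cdot)]^*=g(x,\cdot).\qquad∎$$

## 4. SOME CONSEQUENCES

**4.1.** The same formula describes Γ-limits, although the reference measure may change. No uniform growth or coercivity is needed.

**THEOREM 4.** *Assume* (T1)–(T3), *with $\tau$ defined by a norm $\|\cdot\|_\tau$. Let $f_n\ge0$ be convex normal integrands with $f_n(\cdot,0)=0$, and let $F_n$ be the corresponding functionals on $\mathcal X$. Then a subsequence of $(F_n)$ Γ-converges for $\tau$ to a functional $J^m_{g,h}$. Here $m$ is a bounded positive measure, $g\ge0$ is a convex normal integrand with $g(\cdot,0)=0$, and $h(x,\cdot)$ is the recession function of $g(x,\cdot)$.*

*Proof.* Each set $K_j$ of 2.1 is convex and weakly separable, hence $\tau$-separable. So $\mathcal X$ is $\tau$-separable.

For $L\in\mathbb N$, put $F_n^L=F_n\,\square\,L\|\cdot\|_\tau$. These functions are convex and $L$-Lipschitz, and lie between $0$ and $L\|\cdot\|_\tau$. Along a subsequence, $F_n^L$ converges pointwise to some $G^L$ for every $L$. Then $F_n$ Γ-converges to $G=\sup_LG^L$ [10, Chapter 9]. Writing $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_\tau$, we have

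$$F_n^L(\lambda)=\max\{\langle y,\lambda\rangle-I_{f_n^*}(\tilde y):\|y\|_*\le L\}.\tag{6}$$

Note that $f_n^*\ge0$ and $f_n^*(\cdot,0)=0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Consider the sequences $(y_n,b_n\mu)$ such that

$$\sup_n\|y_n\|_*<\infty,\qquad b_n\ge f_n^*(\cdot,\tilde y_n)\ \text{ a.e.},\qquad\sup_n\int b_n\,d\mu<\infty .$$

Let $\mathcal P$ be the set of their limits $(y,\beta)$ along $\mathcal U$, taken in $\sigma(\mathcal Y,\mathcal X)$ and in the weak\* topology of measures. It contains $(0,0)$, and all the measures $\beta$ are positive. It is PCU-stable by (T2) and the convexity of $f_n^*$. We claim that $G$ is the left-hand side of (5).

Given $\lambda$ and $L$, take maximizers $y_n$ in (6) and put $b_n=f_n^*(\cdot,\tilde y_n)$. Then $\int b_n\,d\mu\le L\|\lambda\|_\tau$, so this sequence has a limit $(y,\beta)\in\mathcal P$. Since $\beta(\Omega)\le\lim_{\mathcal U}\int b_n\,d\mu$, we get

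$$G^L(\lambda)\le\langle y,\lambda\rangle-\beta(\Omega).$$

Conversely, let $(y,\beta)\in\mathcal P$ come from $(y_n,b_n\mu)$, and let $\chi\in\mathcal R$ with $0\le\chi\le1$. The forms $\chi y_n$ are bounded for $\|\cdot\|_*$, and $f_n^*(\cdot,\chi\tilde y_n)\le\chi b_n$. By (6),

$$G(\lambda)\ge\int\chi\,\tilde y\cdot d\lambda-\int\chi\,d\beta .$$

Letting $\chi\uparrow1$ proves the claim.

Now apply Theorem 2 to a sequence which includes $(0,0)$, with $0$ as representative and density for that pair. Take $m=\sum_n2^{-n}\beta_n/(1+\beta_n(\Omega))$ and nonnegative densities. Then $g\ge0$ and $g(\cdot,0)=0$. Finally, the recession function of a proper supremum of affine functions is the supremum of their linear parts. ∎

**4.2.** From now on in this section, $\Omega$ is open in $\mathbb R^N$, $\mu$ is the Lebesgue measure, and $\mathcal R=\mathcal D(\Omega)$. Let $Z$ be a reflexive Banach space, continuously embedded in $[\mathcal D'(\Omega)]^d$, which satisfies the following condition.

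**(Z)** For each $\alpha\in\mathcal D(\Omega)$ there is a constant $c_\alpha$ such that, for every $\zeta\in Z$, one can write $\alpha\zeta=\zeta'+r$ with $\zeta'\in Z$, $r\in L^1$ and $\|\zeta'\|_Z+\|r\|\le c_\alpha\|\zeta\|_Z$.

Put $\mathcal X=L^1+(Z\cap\mathcal M^b)$ and

$$\|\lambda\|_\tau=\inf\{\|e\|+\|\zeta\|_Z:\lambda=e+\zeta,\ e\in\mathcal M^b,\ \zeta\in Z\}.$$

**PROPOSITION 5.** *This topology satisfies* (T1)–(T3). *So Theorem 4 applies and, under* (H1) *and* (H2), *for every $\lambda\in\mathcal X$,*

$$\inf\Big\{\liminf_nI_f(v_n):v_n\in L^1,\ v_n=\lambda+\zeta_n+e_n,\ \|\zeta_n\|_Z+\|e_n\|\to0\Big\}=J^\mu_{g,h}(\lambda),$$

*with $g$ and $h$ as in Theorem 3.*

*Proof.* We have $\|\cdot\|_\tau\le\|\cdot\|$, and $\tau$-convergence implies convergence of distributions. This gives (T1).

If $\zeta\in Z\cap\mathcal M^b$, then the element $\zeta'=\alpha\zeta-r$ in (Z) is a bounded measure. So $\alpha\mathcal X\subset\mathcal X$, and the estimate in (Z) gives (T2).

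The set $\{\zeta\in Z\cap\mathcal M^b:\|\zeta\|_Z\le1,\ \|\zeta\|\le1\}$ is convex, bounded and closed in $Z$, hence weakly compact in $Z$. Since $\|\zeta\|_\tau\le\|\zeta\|_Z$ on $Z\cap\mathcal M^b$, it is weakly compact in $\mathcal X$. Together with the singletons of a dense sequence in $L^1$, it gives (T3). ∎

Here are four admissible spaces, with $1<p<\infty$ and $k\ge1$.

(a) $Z=[W^{-k,p}(\Omega)]^d$. Condition (Z) holds with $r=0$.

(b) $Z=\{\mathcal Bu:u\in W^{k-1,p}(\Omega;\mathbb R^l)\}$ with the quotient norm, where $\mathcal B$ is any linear differential operator of order $k$ with smooth coefficients. Indeed $\alpha\mathcal Bu=\mathcal B(\alpha u)-[\mathcal B,\alpha]u$, and the commutator has order at most $k-1$ and compactly supported coefficients.

(c) $Z=\{\zeta\in[W^{-1,p}(\Omega)]^d:\mathcal A\zeta\in W^{-k,p}\}$ with the graph norm, where $\mathcal A$ is any linear differential operator of order $k$ with smooth coefficients. Condition (Z) holds with $r=0$, because $[\mathcal A,\alpha]$ maps $W^{-1,p}$ into $W^{-k,p}$. If $\Omega$ is bounded and $p<N/(N-1)$, then $\mathcal X$ contains all bounded measures with $\mathcal A\lambda=0$.

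(d) $\Omega=\mathbb R^N$ and $Z=\{\nabla^su:u\in L^p\}$ with the quotient norm, where $0<s<1$ and $\nabla^s$ is the Riesz fractional gradient. On test functions it is given, up to a constant factor, by

$$\nabla^su(x)=\int\frac{(u(x')-u(x))(x'-x)}{|x'-x|^{N+s+1}}\,dx',$$

and it extends to $L^p$ by duality. For $u\in\mathcal D$,

$$\|\nabla^s(\alpha u)-\alpha\nabla^su\|_{L^1}\le\iint\frac{|\alpha(x')-\alpha(x)|}{|x'-x|^{N+s}}\,|u(x')|\,dx\,dx'\le c\int\frac{|u(x')|\,dx'}{(1+|x'|)^{N+s}}.$$

The last term is at most $c'\|u\|_{L^p}$, so (Z) follows by density.

No ellipticity or rank condition is used in (b) or (c). The next statement relates the topology in (b) to the usual relaxation: for Lipschitz integrands the error $e_n$ can be removed.

**PROPOSITION 6.** *In case* (b), *suppose that $\mathcal B$ has constant coefficients. Suppose also that $f$ satisfies* (H1) *and* (H2), *and that $f(x,\cdot)$ is Lipschitz uniformly in $x$. Let $U=\{u\in W^{k-1,p}:\mathcal Bu\in\mathcal M^b\}$. Then, for $u\in U$,*

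$$\bar F(\mathcal Bu)=\inf\Big\{\liminf_nI_f(\mathcal Bu_n):u_n\in U\cap\mathcal C^\infty,\ u_n\to u\text{ in }W^{k-1,p}\Big\}.$$

*Proof.* The inequality $\le$ is clear. If $v_n\in L^1$ tends to $\mathcal Bu$ for $\tau$, there are $w_n\in U$ with $w_n\to u$ in $W^{k-1,p}$ and $\|\mathcal Bw_n-v_n\|\to0$. Since $I_f$ is Lipschitz on $L^1$, it suffices to prove the following. Given $w\in U$, $v\in L^1$ and $\varepsilon>0$, there is a smooth $w'$ with

$$\|w'-w\|_{W^{k-1,p}}\le\varepsilon,\qquad\|\mathcal Bw'-v\|\le\|\mathcal Bw-v\|+\varepsilon .$$

We use the Meyers–Serrin construction. Take a locally finite partition of unity $(\alpha_i)$ in $\mathcal D(\Omega)$ and mollifiers $\rho_i$, and put $w'=\sum_i\rho_i*(\alpha_iw)$. The functions $r_i=[\mathcal B,\alpha_i]w$ lie in $L^1$ and have sum zero. Hence

$$\mathcal Bw'-v=\sum_i\rho_i*\big(\alpha_i(\mathcal Bw-v)\big)+\sum_i\big[\rho_i*(\alpha_iv+r_i)-(\alpha_iv+r_i)\big].$$

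The first sum has norm at most $\|\mathcal Bw-v\|$. The second sum and $w'-w$ are as small as required when the supports of the $\rho_i$ are small enough. ∎

## 5. EXAMPLES

EXAMPLE 1 (the hull differs from the weak\* hull). Let $\Omega=\,]-1,1[^2$ and $s(x)=(\operatorname{sgn}x_2,1)$. Put $f(x,z)=0$ if $z\cdot s(x)=0$, and $f(x,z)=+\infty$ otherwise. Then $f^*(x,\cdot)=\delta(\cdot\,|\,\mathbb Rs(x))$. Let $\lambda=\nabla1_{\{x_2>0\}}$.

A continuous field in $\operatorname{dom}I_{f^*}$ vanishes on $\{x_2=0\}$. So the hull of [6] is $0$ at $\lambda$.

Now take the topology (b) with $\mathcal B=\nabla$. For $\alpha\in\mathcal D(\Omega)$, the field $\sigma=\alpha s$ has bounded divergence. Its mollifications are therefore $\tau$-equicontinuous forms on $\mathcal X$, and they converge pointwise to the form

$$\langle y,v+\nabla u\rangle=\int\sigma\cdot v\,dx-\int u\operatorname{div}\sigma\,dx .$$

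We have $F^*(y)=0$ and $\langle y,\lambda\rangle=\int\alpha(x_1,0)\,dx_1$. Since $\alpha$ is arbitrary, $\bar F(\lambda)=+\infty$.

EXAMPLE 2 ((T2) cannot be omitted). Let $\Omega=\,]0,1[$ with Lebesgue measure, and $d=1$. Let $A$ be a Borel set such that $A$ and its complement have positive measure in every interval. Take

$$\mathcal X=L^1,\qquad\mathcal Y=\mathcal C_0+\mathbb R1_A,\qquad\tau=\sigma(\mathcal X,\mathcal Y).$$

Condition (T1) holds, and (T3) holds because $L^1$ is separable. For $f(x,z)=1_A(x)z^+$, the polar $F^*$ is the indicator of $\{t1_A:0\le t\le1\}$. Hence

$$\bar F(v)=\Big(\int_Av\,dx\Big)^+ .$$

This functional vanishes at $0$ and is not additive on functions with disjoint supports. So it is not an integral functional.

EXAMPLE 3 ((T3) cannot be omitted). With the same $\Omega$, $\mu$ and $d$, let $\mathcal X=\mathcal M^b$. Let $\tau$ be the weak topology defined by $\mathcal C_0$ and the forms $\lambda\mapsto\lambda(\{x\})$, $x\in\Omega$. Conditions (T1) and (T2) hold.

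For $f=0$, the hull $\bar F$ is the indicator of the closure of $L^1$. By the bipolar theorem, this closure is the space of atomless measures. If (1) held, comparing $\bar F(0)=0$ with $\bar F(\delta_x)=+\infty$ would give $h(x,1)=+\infty$ for every $x$. Then $\bar F$ would be infinite at the Cantor measure, which is atomless. This is a contradiction.

## APPENDIX

The lifting used below is the one in Milutin's lemma (see [13]). It replaces differentiation of measures by martingale convergence, so no covering property of the space is needed.

**LEMMA A1.** *Let $S$ and $K$ be compact metric spaces. Let $k\mapsto\Lambda_k$ be a weak\* continuous map from $K$ into the $\mathbb R^e$-valued measures on $S$, and write $\Lambda_k=\xi_k|\Lambda_k|$. Let $C\subset\mathbb R^e$ be a closed cone, not necessarily convex. There are nonempty weak\* compact sets $M_p$, $p\ge1$, of positive measures on $S$ with the following properties.*

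(a) *For each $m\in M_p$ there is $k\in K$ such that $m\le|\Lambda_k|$ and $\xi_k\in C$ $m$-a.e.*

(b) *If a Borel set $B$ is null for all measures in $\bigcup_pM_p$, then $|\Lambda_k|(B\cap\{\xi_k\in\operatorname{int}C\})=0$ for every $k\in K$.*

*Proof.* For each $n\ge1$, choose a finite continuous partition of unity $(\gamma_{n,i})_{i\in I_n}$ on $S$ whose supports have diameter at most $1/n$. Let $T$ be the set of $\omega\in\prod_nI_n$ for which $\bigcap_n\operatorname{supp}\gamma_{n,\omega_n}$ is nonempty. The set $T$ is compact, this intersection is a single point $\pi(\omega)$, and $\pi:T\to S$ is continuous.

A cylinder of length $n$ is a subset of $T$ obtained by fixing the first $n$ coordinates. Cylinders are both open and closed. Let $c_n(\omega)$ be the cylinder of length $n$ containing $\omega$.

For $x\in S$, let $\kappa_x$ be the product over $n$ of the probabilities $(\gamma_{n,i}(x))_{i\in I_n}$. It is carried by $\pi^{-1}(x)$. Put

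$$\hat\Lambda_k=\int\kappa_x\,\Lambda_k(dx),\qquad\rho_k=\int\kappa_x\,|\Lambda_k|(dx).$$

Then $\pi_\#\rho_k=|\Lambda_k|$ and $\hat\Lambda_k=(\xi_k\circ\pi)\rho_k$. For the cylinder $c$ given by $(i_1,\dots,i_n)$, the vector

$$\hat\Lambda_k(c)=\int\gamma_{1,i_1}\cdots\gamma_{n,i_n}\,d\Lambda_k$$

depends continuously on $k$. By the martingale convergence theorem,

$$\frac{\hat\Lambda_k(c_n(\omega))}{\rho_k(c_n(\omega))}\longrightarrow\xi_k(\pi(\omega))\qquad\text{for }\rho_k\text{-a.e. }\omega.\tag{7}$$

Let $Q_p$ be the set of pairs $(k,\eta)$, with $\eta$ a positive measure on $T$, such that every cylinder $c$ of length at least $p$ satisfies

$$\eta(c)\le|\hat\Lambda_k(c)|\qquad\text{and}\qquad\big[\,\eta(c)=0\ \text{ or }\ \hat\Lambda_k(c)\in C\,\big].$$

These conditions are closed, and they imply $\eta(T)\le\sup_k\|\Lambda_k\|<\infty$. So $Q_p$ is compact. Hence so is

$$M_p=\{\pi_\#\eta:(k,\eta)\in Q_p\},$$

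which contains $0$.

(a) If $(k,\eta)\in Q_p$, then $\eta\le\rho_k$ on cylinders of length at least $p$, and hence on all Borel sets. For $\eta$-a.e. $\omega$, all the numbers $\eta(c_n(\omega))$ are positive, so $\hat\Lambda_k(c_n(\omega))\in C$ for $n\ge p$. By (7), $\xi_k(\pi(\omega))\in C$ for $\eta$-a.e. $\omega$. Pushing forward by $\pi$ gives (a).

(b) Fix $k$. Let $A_p$ be the set of $\omega$ such that, for all $n\ge p$,

$$\hat\Lambda_k(c_n(\omega))\in C\qquad\text{and}\qquad|\hat\Lambda_k(c_n(\omega))|\ge\tfrac12\rho_k(c_n(\omega)).$$

Then $(k,\tfrac121_{A_p}\rho_k)\in Q_p$. So $\rho_k(\pi^{-1}(B)\cap A_p)=0$ for every $p$. By (7), and because $|\xi_k|=1$, the sets $A_p$ cover $\pi^{-1}\{\xi_k\in\operatorname{int}C\}$ up to a $\rho_k$-null set. This gives (b). ∎
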